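# THE PRICE OF UNBLINDING IN SAFE DOSAGE SELECTION UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In safe dosage selection, a learner sees a patient's context and must keep the realized toxicity below a threshold $\tau$ with high probability. The known regret bound for linear models is $\tilde O(d\sqrt T/\tau)$. We show that the room for improvement depends on what the party choosing the patients knows about the noise. Suppose that it sees every dosage, a noise component of size $\gamma_o$, and $b$ bits about the remaining component, which is Gaussian with known variance $\gamma_h^2$. For long horizons, and a threshold and safety margin bounded by fixed constants, we prove a lower bound of order

$$\frac{\sqrt{dT}}{\tau}\Big(\gamma_o\sqrt d+\gamma_h\sqrt{\min\{d,b+1\}}\Big)$$

and match it up to logarithms. The upper bound comes from a reduction, not computationally efficient, that applies to every bounded model class. Under Gaussian noise of known variance, contexts that adapt only to dosages are essentially no harder than fixed contexts with polylogarithmically larger noise. Knowing the variance is necessary. We construct a class with day-dependent context sets whose regret is at most $1$ when the variance is known, and $\Omega(T/\log^{10}T)$ when some outcomes may be noiseless.

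## 1 INTRODUCTION

Clinical trials often withhold interim outcomes from the people who enroll patients. In an adaptive trial this protection is incomplete. Dosages are computed from earlier outcomes, so anyone who watches them can learn about the estimation error and select patients for whom that error is dangerous.

The manuscript *High Probability Contextual Bandits for Optimal Dosage Selection* (Anonymous; hereafter HPCB) allows arbitrary adaptive contexts. It obtains regret $\tilde O(d\sqrt T/\tau)$ for linear models. For a general class, its bound involves the eluder dimension and the logarithm of the class size. It gives no lower bound. We ask how much of this regret is unavoidable, and how much blinding can remove.

**Contributions.**

1. For linear models and long horizons, we bound the regret from below at every level of unblinding (Theorem 5.1). The regret is incurred on contexts that do not adapt at all, so the mere possibility of a leak forces it.
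2. When the hidden noise is Gaussian with known variance, we convert *any* algorithm for fixed contexts into one for blinded adaptive contexts (Theorem 5.2). A leak of $b$ bits inflates the noise by $\tilde O(\sqrt{b+1})$. This matches the lower bound up to logarithms (Corollary 5.3). In particular, full blinding improves $d\sqrt T$ to $\sqrt{dT}$.
3. The conversion fails if only an upper bound on the noise is known, as HPCB assumes (Theorem 6.2). The example uses day-dependent context sets and a class that couples reward and cost.

## 2 PROBLEM FORMULATION

**Notation.** We write $[T]=\{1,\dots,T\}$, $\|x\|_M^2=x^\top Mx$ and $\nu(h)=\int h\,d\nu$. The notation $\tilde O$ hides logarithmic factors. All maps are taken to be measurable, and $T\ge2$.

In round $t$, a *selector* presents a context $X_t$ and the learner chooses a dosage $\alpha_t\in[0,1]$. As in HPCB, the reward and cost are

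$$(R_t,C_t)=\alpha_tY_t,\qquad Y_t=\big(\theta_*(X_t),\mu_*(X_t)\big)+\xi_t\in\mathbb R^2 .$$

Every positive dosage therefore reveals $Y_t$. Our reduction relies on this feature of the model.

**Assumption 1 (Bounded model).** *The pair $(\theta_*,\mu_*)$ belongs to a known class of pairs of functions with values in $[-B,B]$, and $X_t$ belongs to a known set $\mathcal X_t$. In the linear model, $\mathcal X_t$ is the ball of radius $L$ in $\mathbb R^d$, both functions are linear with norm at most $S$, and $B=LS$.*

**Assumption 2 (Open and hidden noise).** *We have $\xi_t=\xi^o_t+\xi^h_t$. Given the past, $X_t$ and $\alpha_t$, each coordinate of $\xi_t^o$ is centered and $\gamma_o$-sub-Gaussian. The $\xi^h_t$ are i.i.d. $N(0,\gamma_h^2I_2)$. Both constants are known, and $\gamma^2=\gamma_o^2+\gamma_h^2>0$.*

**Assumption 3 (Blinding up to $b$ bits).** *Before each round, an informant who knows the model and the entire past sends the selector a message. The whole message sequence lies in a fixed set of size at most $2^b$, for a known integer $b\ge0$. The context $X_t$ is a function of the messages so far, the earlier dosages, and a seed independent of the hidden noise and the learner's coins. The open noise $\xi^o_t$ is a function of the same arguments and $\alpha_t$.*

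These functions may depend on the true model, and contexts may depend on past open noise. The case $\gamma_h=0$ is the fully adaptive setting of HPCB. We call the case $\gamma_o=0$, $b=0$ *fully blinded*.

Fix a safety margin $c\ge0$. A dosage $\alpha$ is *feasible* if $\alpha(\mu_*(X_t)+c)\le\tau$. HPCB takes $c=\gamma\sqrt{2\log(1/\delta)}$, so that a feasible dosage gives $C_t>\tau$ with probability at most $\delta$. We hold $c$ fixed when comparing noise levels. The feasible set is $[0,\bar\alpha(\mu_*(X_t))]$, where

$$\bar\alpha(x)=\tau/\max\{\tau,x+c\}$$

is nonincreasing and $1/\tau$-Lipschitz. The dosage $\alpha_{\min}=\min\{1/T,\bar\alpha(B)\}$ is always feasible.

With $\alpha_t^*$ the best feasible dosage, the regret is $\mathcal R=\sum_t(\alpha_t^*-\alpha_t)\theta_*(X_t)$. A run is *$\rho$-successful* if all its dosages are feasible and $\mathcal R\le\rho$. In such a run every summand is nonnegative.

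Fix $\eta\in(0,1/100]$. Let $\mathfrak R(\gamma_o,\gamma_h,b)$ be the infimum of the $\rho$ for which some algorithm is $\rho$-successful with probability at least $1-\eta$ in every environment above. Define $\mathfrak R_{\rm fix}(\gamma)$ in the same way for fixed context sequences and i.i.d. $N(0,\gamma^2I_2)$ noise.

## 3 RELATED WORK

Dragazis & Pacchiano (2026) develop the model of HPCB and call $d\sqrt T$ optimal by reference to linear bandits. In those bandits, and in the constrained bandits of Pacchiano et al. (2024), the learner chooses the feature vector. Here it chooses only a scalar. We know of no published lower bound for this model.

For bandits with finitely many actions, Chu et al. (2011) obtain $\tilde O(\sqrt{dT})$ regret on fixed contexts. Jin (2026) shows that contexts depending on past rewards are harder. Our linear lower bound shares his device of correlating a context with the whitened posterior error. We apply it to safety and to selectors with partial information.

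Our algorithm draws on adaptive data analysis. Hardt & Rothblum (2010) introduced sparse multiplicative corrections, and Dwork et al. (2015) control adaptivity by description length. Gribelyuk et al. (2026) chain blocks of samples that correct one another through coupled updates of a shared potential. We use their architecture.

The difference is that each of our levels reweights a Gaussian distribution over *entire data sets*, and reverse hypercontractivity (Borell, 1982) controls the potential. This lets us simulate an arbitrary algorithm. The general conversion of Hassidim et al. (2020) uses about $\sqrt T$ independent copies, which here would inflate the noise by about $T^{1/4}$. We create copies by Gaussian data fission (Leiner et al., 2021).

The attack in Theorem 6.2 is of fingerprinting type (Steinke & Ullman, 2015). It is closest to that of Wang et al. (2016), who require the curator to announce the law of its perturbations. Our example places no restriction on the learner.

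## 4 ALGORITHM

Let $A$ be any dosing algorithm and let $\gamma_h>0$. Set

$$J=\lceil\log_2T\rceil,\qquad \epsilon=\frac1{4(J+1)},\qquad \ell=\log\frac{2^{b+2}T^4}{\eta},\qquad q=\frac{8\ell}{\epsilon^2},$$

$$K_b=\sqrt{(J+1)(1+q)}=O\Big(\log^{3/2}T\,\sqrt{b+\log(T/\eta)}\Big).$$

**The ghost run.** Write $y_t=Y_t-\xi_t^h$. Freeze the realized $X_{1:T}$ and $y_{1:T}$. The *ghost run* executes $A$ on these contexts, with outcomes drawn afresh from

$$\nu=N\big(y_{1:T},\,K_b^2\gamma_h^2I\big).$$

Its contexts do not depend on its Gaussian noise. We aim to give approximately the median of its dosage in each round.

For $i\in[T]$ and $z\in\mathbb R^{2T}$, let $h_{t,i}(z)$ be the probability that $A$ gives at least $i/T$ in round $t$, on contexts $X_{1:t}$ and outcomes $z_{1:t-1}$. We need the numbers $\nu(h_{t,i})$, but $\nu$ is unknown.

**Independent copies.** Draw independent standard Gaussians $G^0_t,\dots,G^J_t\in\mathbb R^2$ with average $\bar G_t$, and put

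$$Z^j_t=Y_t+\sqrt{J+1}\,\gamma_h(G^j_t-\bar G_t).$$

A covariance calculation shows that the vectors $\zeta^j_t=Z_t^j-y_t$ are i.i.d. $N(0,\sigma^2I_2)$, where $\sigma^2=(J+1)\gamma_h^2$. Level $j$ holds the measure $\nu_j=N(Z^j_{1:T},q\sigma^2I)$, a function $H_j$, and the probability measure $\pi_j\propto e^{H_j}\nu_j$.

**Algorithm 1: Blinded simulation of $A$**

Start with $H_0=\dots=H_J=0$. In each round $t$:

1. Observe $X_t$.
2. Make $T$ passes over all $(j,i,\omega)\in[J]\times[T]\times\{\pm1\}$ in a fixed order. For each triple, test whether $\omega\big(\pi_j(h_{t,i})-\pi_{j-1}(h_{t,i})\big)>\epsilon$. If so, make a *correction on link $j$*:
$$H_{j-1}\leftarrow H_{j-1}+2\epsilon\omega h_{t,i},\qquad H_j\leftarrow H_j-\epsilon\omega h_{t,i}.$$
3. Let $i_t$ be the largest $i$ with $\pi_0(h_{t,i})\ge1/2$, or $0$ if there is none.
4. Give $\alpha_t=\max\{i_t/T,\alpha_{\min}\}$, observe $Y_t$, and form its copies.

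Every function used in round $t$ depends only on $z_{1:t-1}$, so only past outcomes are needed. The analysis rests on the following dimension-free inequality.

**Lemma 4.1.** *Let $Z\sim N(y,\sigma^2I)$, $\nu_Z=N(Z,q\sigma^2I)$ and $\nu=N(y,(1+q)\sigma^2I)$. For every fixed bounded $H$ and every $x>0$,*

$$\mathbb P\big(\nu(H)-\log\nu_Z(e^H)>x/q\big)\le e^{-x}.$$

*Proof.* See A.1. □

**Lemma 4.2.** *Under Assumptions 1–3, with probability at least $1-\eta/2$, every execution of step 3 has $|\pi_0(h_{t,i})-\nu(h_{t,i})|\le1/4$ for all $i$.*

*Proof.* See A.2. □

## 5 REGRET ANALYSIS

Write $D=\gamma_o\sqrt d+\gamma_h\sqrt{\min\{d,b+1\}}$.

### 5.1 Lower bound

**Theorem 5.1.** *In the linear model with $d\ge2$, $L=S=2$, $\tau\le1/2$, $c\le1$ and $T\ge100\gamma^2d^2/\tau^2$,*

$$\mathfrak R(\gamma_o,\gamma_h,b)\ge\frac{D\sqrt{dT}}{40000\,\tau}.$$

*Proof.* See A.3. □

The selector can produce one patient who looks ordinary but whose toxicity is underestimated. The learner cannot tell when this happens, so it must underdose throughout.

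### 5.2 Upper bound

**Theorem 5.2.** *Let Assumptions 1–3 hold with $\gamma_h>0$. With probability at least $1-\eta/2$, the run of Algorithm 1 has this property: if its ghost run is $\rho$-successful with probability at least $7/8$, then the run itself is $(8\rho+B)$-successful. In particular, for every model class and all context sets,*

$$\mathfrak R_{\rm fix}(\gamma)\le\mathfrak R(0,\gamma,b)\le8\,\mathfrak R_{\rm fix}(K_b\gamma)+B.$$

*Proof.* See A.4. □

**Corollary 5.3.** *In the linear model,*

$$\mathfrak R(\gamma_o,\gamma_h,b)=\tilde O\big((1+LS/\tau)D\sqrt{dT}+LSd\big).$$

*Proof.* See A.5. □

Under the conditions of Theorem 5.1 and $T\ge d\tau^2/\gamma^2$, the minimax regret is thus $D\sqrt{dT}/\tau$ up to logarithms. It follows that the factor $\sqrt{b+1}$ in $K_b$ is also optimal up to logarithms.

## 6 NON-LINEAR REWARDS AND COSTS

For convex classes, Theorem 5.2 replaces the logarithm of the class size in HPCB's eluder bound by $b+1$.

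**Corollary 6.1.** *Let $\theta_*$ and $\mu_*$ belong to convex classes with values in $[-1,1]$, whose eluder dimensions at scale $1/T$ are at most $d_r,d_c\ge1$. Then*

$$\mathfrak R(0,\gamma,b)=\tilde O\Big(\gamma\sqrt{(b+1)T}\,\big(\sqrt{d_r}+\sqrt{d_c}/\tau\big)+d_r+d_c/\tau\Big).$$

*Proof.* See B.1. □

Algorithm 1 uses the exact variance to make its copies independent. For general classes, an upper bound on the variance does not suffice.

**Theorem 6.2.** *Let $K\ge1$, $\tau=1/2$ and $c\le1/2$. Put*

$$r=\sqrt{2\log(4T/\eta)},\qquad \gamma=\frac1{20Kr^2},\qquad n=\big\lceil(303K^2r^2)^2\big\rceil.$$

*There are context sets $\mathcal X_t$ and a class of pairs with $B=1$ such that:*

*(a) On fixed contexts with $K\gamma$-sub-Gaussian noise, some algorithm is $0$-successful with probability at least $1-\eta$.*

*(b) Suppose the selector is fully blinded and the noise variables are independent centered Gaussians, each with an undisclosed variance in $\{0,\gamma^2\}$. If an algorithm is $\rho$-successful with probability at least $1-\eta$ in every such environment, then $\rho\ge\frac13\lfloor T/(2n+1)\rfloor$.*

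*Proof.* See B.2. □

Take $K=K_0$ and fix $\eta$. If every variance is known to equal $\gamma^2$, part (a) and Theorem 5.2 give fully blinded regret at most $1$. If some outcomes may be noiseless, the regret is $\Omega(T/\log^{10}T)$.

## 7 POSSIBLE EXTENSIONS

Algorithm 1 evaluates high-dimensional integrals, and we do not know an efficient reduction of the same generality. We have not determined the best power of $\log T$ in $K_b$. We also leave open whether a separation like Theorem 6.2 holds when every context may appear on every day.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. High probability contextual bandits for optimal dosage selection. Manuscript.

C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.

W. Chu, L. Li, L. Reyzin, R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.

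D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

S. Dragazis, A. Pacchiano. Safety by design: Realized-cost constraints for contextual bandits with continuous actions. arXiv:2608.26755, 2026.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.

M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, U. Stemmer. Adversarially robust streaming algorithms via differential privacy. *NeurIPS*, 2020.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

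J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: Splitting a single data point. arXiv:2112.11079, 2021.

A. Pacchiano, M. Ghavamzadeh, P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.

D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

Y.-X. Wang, J. Lei, S. Fienberg. A minimax theory for adaptive data analysis. arXiv:1602.04287, 2016.

## A APPENDIX

### A.1 Proof of Lemma 4.1

Borell's inequality states the following. Let $U,V$ be jointly Gaussian standard vectors with $\operatorname{Cov}(U,V)=\varrho I$. If $f>0$, $p_2\le p_1<1$ and $\varrho^2\le(1-p_1)/(1-p_2)$, then

$$\big\|\mathbb E[f(V)\mid U]\big\|_{p_2}\ge\|f(V)\|_{p_1},$$

where $\|f\|_0=\exp\mathbb E\log f$.

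For an independent standard Gaussian $G$, the vectors $Z$ and $Z+\sqrt q\,\sigma G$ have squared correlation $1/(1+q)$. Taking $p_1=0$, $p_2=-q$ and $f=e^H$ gives

$$\mathbb E\exp\big(q[\nu(H)-\log\nu_Z(e^H)]\big)\le1.$$

Apply Markov's inequality. □

### A.2 Proof of Lemma 4.2

Let $M_j$ count the corrections on link $j$, with $M_0=M_{J+1}=0$. Let $W=\sum_j2^jM_j$.

**Step 1: replay.** The noise $\zeta^j$ affects the run only through the messages, the tests on links $j$ and $j+1$, and, if $j=0$, the indices $i_t$. A *$j$-record* specifies the message sequence, the set $E$ of positive tests on these links, and, if $j=0$, all the $i_t$.

Fix a $j$-record. Replay the interaction with the same randomness, reading these items from the record. The replayed $y_{1:T}$ and final $H_j$ depend only on the seed and on $(\zeta^{j'})_{j'\ne j}$. They are therefore independent of $\zeta^j$.

Put $x=\ell\,(|E|+1+T\mathbf 1_{j=0})$. By Lemma 4.1, applied conditionally, the replay satisfies $\nu(H_j)-\log\nu_j(e^{H_j})\le x/q$ except with probability $e^{-x}$.

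There are at most $2T^4$ tests, so $\sum_Ee^{-\ell|E|}\le(1+e^{-\ell})^{2T^4}\le2$. There are $(T+1)^T\le e^{\ell T}$ index sequences. A union bound over all $j$ and all records thus costs at most $2(J+1)2^be^{-\ell}$.

The real run coincides with the replay of its own record. Outside the exceptional event, its final functions therefore satisfy, for every $j$,

$$\nu(H_j)-\log\nu_j(e^{H_j})\le\frac{\epsilon^2}8\big(M_j+M_{j+1}+1+T\mathbf 1_{j=0}\big).\tag{1}$$

**Step 2: the last link is never corrected.** Consider $\Phi=\sum_j2^j\log\nu_j(e^{H_j})$, which starts at $0$. For $h$ with values in $[0,1]$, Hoeffding's lemma gives $\log\pi(e^{\lambda h})\le\lambda\pi(h)+\lambda^2/8$. A correction on link $j$ therefore changes $\Phi$ by at most

$$2^j\Big(\epsilon\omega\big(\pi_{j-1}(h)-\pi_j(h)\big)+\frac{\epsilon^2}4+\frac{\epsilon^2}8\Big)\le-\frac58\,2^j\epsilon^2.$$

Corrections preserve the identity $\sum_j2^jH_j=0$. Summing (1) with weights $2^j$ now yields

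$$\frac58\epsilon^2W\le-\Phi\le\frac{\epsilon^2}8\Big(\frac32W+2^{J+1}+T\Big).$$

Since $T\le2^J$, we obtain $W\le\frac67\,2^J$. Hence $M_J=0$ and $\pi_J=\nu_J$ throughout.

The total number of corrections is at most $W/2<T$. So each round contains a pass with no correction, and nothing changes in its remaining passes. At step 3, adjacent levels thus agree within $\epsilon$ on every $h_{t,i}$.

**Step 3: the last level is accurate.** There are at most $2^b$ $J$-records with $E=\emptyset$. In each of their replays, apply Lemma 4.1 with $x=\ell$ to all $H=\pm\epsilon h_{t,i}$. By Hoeffding's lemma,

$$\epsilon\,|\nu(h_{t,i})-\nu_J(h_{t,i})|\le\epsilon^2/8+\ell/q=\epsilon^2/4,$$

except with total probability $2T^22^be^{-\ell}$. By Step 2 the real run is one of these replays. Thus $|\pi_0(h_{t,i})-\nu(h_{t,i})|\le(J+1)\epsilon=1/4$.

The total failure probability is at most $(2J+2+2T^2)\,\eta/(4T^4)\le\eta/2$. □

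### A.3 Proof of Theorem 5.1

Consider an algorithm that is $\rho$-successful with probability at least $1-\eta$ in every environment. We may show it every $Y_t$, even after a zero dosage. Take the open noise to be independent Gaussian with variance $\gamma_o^2$.

**The reference environment.** Fix $1\le k\le d-1$ and let $m=\lfloor(d-1)/k\rfloor$, so that $km\ge d/4$. Use the parameters and contexts

$$\theta_*=(1,0),\qquad\mu_*=(2\tau-c,u),\qquad X_t=(1,v_t),$$

padded with zeros, where $u\sim N(0,s^2I_{km})$ and $s^2=\gamma^2km/T$. By Markov's inequality, $\|u\|\le\tau$ with probability at least $0.99$. Every such $u$ gives a valid model.

Divide the $km$ coordinates into $m$ blocks of size $k$, visited cyclically. Let $v_t$ have independent uniform entries $\pm1/\sqrt k$ on the current block and zeros elsewhere.

Fix $t$, condition on the earlier contexts, and restrict all vectors to the current block. Let $V$ have as rows the earlier $v$'s in this block. There are at most $T/m$ of them. Let $\bar u$ be the posterior mean of $u$. The error $e=u-\bar u$ is independent of the observed outcomes and has law $N(0,\Gamma)$, where

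$$\Gamma^{-1}=s^{-2}I+\gamma^{-2}V^\top V,\qquad\operatorname{tr}\Gamma^{-1}\le2k/s^2.$$

Thus $\operatorname{tr}\Gamma\le ks^2$, and Jensen's inequality gives $\operatorname{tr}\Gamma^{1/2}\ge ks/\sqrt2$.

**An undetectable patient.** We construct a standard Gaussian vector $g$, jointly Gaussian with $u$ and the noise. It will be independent of the observed outcomes and satisfy $\operatorname{Cov}(e,g)=\sqrt p\,\Gamma^{1/2}$. There are two ways to do so.

*(i) From messages, if $k\le b$.* Take $p=1$ and $g=\Gamma^{-1/2}e$. The informant sends the $k$ signs of $g$.

*(ii) From open noise, if $\gamma_o>0$.* Take $p=\gamma_o^2/\gamma^2$. Let $\xi^o$ and $\xi$ collect the block's earlier open and total cost noise. The selector draws a fresh standard Gaussian $g'$ and computes

$$Q=\frac{pu+s\sqrt{p(1-p)}\,g'}{s^2}-\frac{V^\top\xi^o}{\gamma^2}.$$

Then

$$\operatorname{Cov}(Q,Vu+\xi)=pV^\top-pV^\top=0,\qquad\operatorname{Cov}(Q)=p\Gamma^{-1},\qquad\operatorname{Cov}(e,Q)=pI.$$

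So $g=(\Gamma/p)^{1/2}Q$ works.

The *attack at time $t$* follows the reference environment, except that $v_t=\operatorname{sign}(g)/\sqrt k$. The learner's view through its choice of $\alpha_t$ has the same law in both environments.

Under the attack, $N=\langle v_t,\Gamma^{1/2}g\rangle$ satisfies

$$\mathbb EN=\sqrt{2/(\pi k)}\,\operatorname{tr}\Gamma^{1/2}\ge s\sqrt{k/\pi},\qquad\mathbb EN^2\le\operatorname{tr}\Gamma\le ks^2.$$

The Paley–Zygmund inequality gives $\mathbb P(N\ge\mathbb EN/10)\ge0.81/\pi>1/4$. The remainder $e-\sqrt p\,\Gamma^{1/2}g$ is symmetric and independent of $g$. Hence

$$\mathbb P(\langle v_t,e\rangle\ge\Delta)\ge1/8,\qquad\Delta=s\sqrt{pk}/18.\tag{2}$$

*(iii) Without an attack.* For $k=p=1$, inequality (2) holds in the reference environment itself, because $\langle v_t,e\rangle\sim N(0,\Gamma)$ with $\Gamma\ge s^2/2$.

**Safety forces underdosing.** Let $U_t=\tau/\alpha_t-2\tau$, possibly infinite. The dosage is feasible exactly when $U_t\ge\langle v_t,u\rangle$. By (2) and the algorithm's guarantee,

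$$\mathbb P\big(U_t\ge\langle v_t,\bar u\rangle+\Delta\big)\ge1/8-0.02.$$

This event depends only on the learner's view, so the bound also holds in the reference environment. There, given the view, $\langle v_t,e\rangle\le0$ with probability $1/2$.

Let $\mathcal E$ be the event that $\|u\|\le\tau$ and the reference run is $\rho$-successful. With probability at least $\frac12(1/8-0.02)-0.02\ge1/32$, both $\mathcal E$ and $U_t\ge x+\Delta$ hold, where $x=\langle v_t,u\rangle$. In that case $|x|\le\tau$ and $\Delta\le\tau$, so round $t$ has regret at least

$$\frac\tau{2\tau+x}-\frac\tau{2\tau+x+\Delta}\ge\frac\Delta{12\tau}.$$

Summing over $t$,

$$\rho\ge\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]\ge\frac{T\Delta}{384\tau}\ge\frac{\gamma\sqrt{pk\,dT}}{13824\,\tau}.$$

Use (ii) with $k=d-1\ge d/2$. Then use (i) or (iii) with $k=\min\{d-1,\max\{b,1\}\}\ge\frac12\min\{d,b+1\}$. Averaging the two bounds proves the theorem, since $2\sqrt2\cdot13824<40000$. □

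### A.4 Proof of Theorem 5.2

Work on the event of Lemma 4.2. Let $\tilde\alpha_t$ be the ghost dosage and $\tilde{\mathbb P}$ the law of the ghost run. By the choice of $i_t$,

$$\tilde{\mathbb P}(\tilde\alpha_t\ge i_t/T)\ge1/4,\qquad\tilde{\mathbb P}\big(\tilde\alpha_t<(i_t+1)/T\big)\ge1/4.$$

Let $\mathcal E$ be the event that the ghost run is $\rho$-successful. Each displayed event meets $\mathcal E$ with probability at least $1/8$. The first intersection shows that $i_t/T$ is feasible, and hence so is $\alpha_t$.

The function $r_t(\alpha)=(\alpha_t^*-\alpha)\theta_*(X_t)$ is monotone and $B$-Lipschitz. On one of the two events we therefore have $r_t(\tilde\alpha_t)\ge r_t(\alpha_t)-B/T$. Since $r_t(\tilde\alpha_t)\ge0$ on $\mathcal E$,

$$\tilde{\mathbb E}[r_t(\tilde\alpha_t)\mathbf 1_{\mathcal E}]\ge\tfrac18\big(r_t(\alpha_t)-B/T\big).$$

Summing over $t$ gives $\mathcal R\le8\rho+B$.

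When $\gamma_o=0$, every ghost run is a fixed-context instance with noise level $K_b\gamma$. This gives the upper minimax bound. The lower one holds because a selector may use fixed contexts. □

### A.5 Proof of Corollary 5.3

Suppose that $\hat\theta_t$ and $\hat\mu_t$ estimate the two means at $X_t$ within $e^r_t$ and $e^c_t$. The *plug-in rule* gives $\bar\alpha(\hat\mu_t+e_t^c)$ if $\hat\theta_t>0$, and $\alpha_{\min}$ otherwise. This dosage is positive and feasible. A wrong sign costs at most $e^r_t$, so the regret of the round is at most

$$\min\{B,\ e^r_t+2Be^c_t/\tau\}+B/T.\tag{3}$$

Let $A$ use this rule with ridge regression. Put

$$\lambda=\gamma^2/S^2,\qquad\Sigma_t=\lambda I+\sum_{s<t}X_sX_s^\top,\qquad w_t=\|X_t\|_{\Sigma_t^{-1}},\qquad\Lambda=\log\Big(1+\frac{TL^2}{\lambda d}\Big).$$

We use two facts from Abbasi-Yadkori et al. (2011). First, $\sum_t\min\{1,w_t^2\}\le2d\Lambda$. Second, with probability at least $1-\eta/2$, for both signals and all $t$,

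$$\Big\|\sum_{s<t}X_s\xi^o_s\Big\|_{\Sigma_t^{-1}}\le\gamma_o\sqrt{d\Lambda+2\log(4/\eta)}.$$

Assume the real run satisfies this bound. In the ghost run, regularization contributes at most $\gamma w_t$ to each error. The fresh noise contributes a centered Gaussian with standard deviation at most $K_b\gamma_hw_t$. With ghost probability at least $7/8$, all errors are therefore at most $\beta w_t$, where

$$\beta=\gamma+\gamma_o\sqrt{d\Lambda+2\log(4/\eta)}+K_b\gamma_h\sqrt{2\log(32T)}.$$

Take $e_t^r=e_t^c=\beta w_t$ and separate the rounds with $w_t>1$. By (3) and Cauchy–Schwarz, the ghost regret is at most

$$2Bd\Lambda+(1+2B/\tau)\beta\sqrt{2dT\Lambda}+B.$$

Theorem 5.2 completes the case $b<d$, $\gamma_h>0$. Otherwise run $A$ directly and treat all the noise as open, so that $\beta=\tilde O(\gamma\sqrt d)$. □

## B NON-LINEAR CASE

### B.1 Proof of Corollary 6.1

By Theorem 5.2, it suffices to treat fixed contexts with noise level $s=K_b\gamma$. We use the affine estimator of Donoho (1994). For either class $\mathcal F$, write $f_{<t}=(f(X_1),\dots,f(X_{t-1}))$ and let

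$$w_t=\sup\{f(X_t):f\in\mathcal F-\mathcal F,\ \|f_{<t}\|\le s\}.$$

The set $\mathcal F-\mathcal F$ is convex and symmetric. By rescaling, its members satisfy $f(X_t)\le w_t+w_t\|f_{<t}\|/s$. The minimax theorem then gives a vector $a$ with $\|a\|\le w_t/s$ such that $|f(X_t)-\langle a,f_{<t}\rangle|\le w_t$ on this set.

For a fixed $f^0\in\mathcal F$, the estimate $f^0(X_t)+\langle a,Y_{<t}-f^0_{<t}\rangle$ thus has bias and standard deviation at most $w_t$. With probability at least $1-\eta$, all errors are $\tilde O(w_t)$.

We count as in Russo & Van Roy (2013). Let $d_E$ bound the eluder dimension and fix $x\ge1/T$. Put each $X_t$ with $w_t>x$ into the first bucket of which it is $x$-independent. A function witnessing $w_t>x$ has squared norm above $x^2$ on each skipped bucket. So there are at most $s^2/x^2+1$ buckets, each of size at most $d_E$. Integrating over $x$ gives

$$\sum_tw_t\le1+2d_E+2s\sqrt{d_ET}.$$

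Now apply (3). □

### B.2 Proof of Theorem 6.2

**The class.** Let $w=K\gamma r=1/(20r)$. Divide the rounds into blocks of length $2n+1$. Leftover rounds have both means zero. Each block has its own parameter $u\in[-1,1]^n$.

On its first $n$ days only one context is available, and day $i$ has reward mean $0$ and cost mean $u_i$. On each other day, a context consists of the date, a vector $a\in\mathbb R^n$ with $\|a\|\le1$, and a number $z$. A model assigns each such context any allowed type:

| Type | Reward mean | Cost mean | Allowed when |
|---|---|---|---|
| good | 1 | 0 | $\langle a,u\rangle\le z-w$ |
| toxic | 0 | 1 | $\langle a,u\rangle\ge z+w$ |
| neutral | 0 | 0 | always |

Call a dosage *high* if it exceeds $1/2$. A high dosage is infeasible on a toxic context. On a good context, any dosage that is not high costs at least $1/2$.

**Part (a).** Give the feasible dosage $1/3$ on the first $n$ days and observe the cost vector $Y=u+\xi$. Afterwards give $1$ if $\langle a,Y\rangle<z$, and $0$ otherwise. On fixed contexts, all $|\langle a,\xi\rangle|$ are below $w$ except with probability $2Te^{-r^2/2}\le\eta$. The run is then $0$-successful.

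**Part (b): the reference environment.** Draw all $u_i$ independently from $N(0,100w^2)$, and give all noise variance $\gamma^2$.

On day $n+i$ of a block, for $i\in[n]$, present $(a,z)=(e_i,0)$, where $e_i$ is the $i$th basis vector. The model makes this context good if $u_i\le-2w$ and toxic if $u_i\ge2w$. Let $\omega_i=-1$ if its dosage is high, and $\omega_i=1$ otherwise.

On the last day, present $a=\omega/\sqrt n$ and $z=\langle a,u\rangle+w$. The model makes last-day contexts good whenever this is allowed, so the presented one is good. All remaining contexts are neutral. The selector uses only $u$ and the dosages.

Let $\mathcal T$ be the event that $|u_i|\le1/2$ and $|\xi_i|\le w$ for all $i$ in all blocks. Gaussian tail bounds give $\mathbb P(\mathcal T)\ge1-\eta$. Let $\mathcal E$ be the event that $\mathcal T$ holds and the run is $\rho$-successful. Then $\mathbb P(\mathcal E)\ge0.98$.

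Fix a block. Let $\mathcal E'$ be the part of $\mathcal E$ on which this block has regret below $1/2$. We show that $\mathbb P(\mathcal E')\le0.02$.

**Correct dosages reveal the noise.** On $\mathcal E'$, the last dosage is high, and $\omega_i=\operatorname{sign}(u_i)$ whenever $|u_i|\ge2w$. Hence $\omega_iY_i=|Y_i|$ whenever $|Y_i|\ge3w$, and $\omega_iY_i\ge|Y_i|-6w$ for every $i$.

By Chebyshev's inequality, $\sum_i|Y_i|\ge7nw$ except with probability $39/n\le0.001$. Outside this exception, $\sum_i\omega_iY_i\ge nw$ on $\mathcal E'$.

Write $\xi_i=\kappa Y_i+\xi_i'$ with $\kappa=\gamma^2/(100w^2+\gamma^2)$. The choice of $n$ gives $\kappa\sqrt n\ge3$. The $\xi_i'$ are i.i.d. centered Gaussians with variance at most $\gamma^2$, independent of $Y$.

The sign $\omega_i$ depends only on $Y$, on $\xi'_1,\dots,\xi'_{i-1}$, and on randomness independent of $(Y,\xi')$. So $\langle a,\xi'\rangle$ is a centered Gaussian with variance at most $\gamma^2$. It is at least $-w$ except with probability $\eta/4$. On $\mathcal E'$, outside these two exceptions,

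$$\langle a,Y-u\rangle\ge\kappa\sqrt n\,w-w\ge2w,\qquad\text{so}\qquad\langle a,Y\rangle\ge z+w.\tag{4}$$

**The noiseless alternative.** Couple a second environment to the first. In the chosen block, its parameter is $Y$ and the first $n$ costs are noiseless. The selector keeps $u$ as a private constant and acts as before. The types on days $n+1,\dots,2n$ are unchanged. They remain allowed when all $|Y_i-u_i|\le w$. Last-day contexts of this block are now toxic whenever this is allowed, and neutral otherwise.

On $\mathcal T$ this is a valid fully blinded environment. The learner's observations are identical in the two environments up to its last dosage in the block. If (4) holds and that dosage is high, it is infeasible in the second environment. By the algorithm's guarantee, this happens on $\mathcal T$ with probability at most $\eta$.

Thus $\mathbb P(\mathcal E')\le0.001+\eta/4+\eta\le0.02$. Summing over blocks,

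$$\rho\ge\mathbb E[\mathcal R\mathbf 1_{\mathcal E}]\ge\frac{0.96}{2}\Big\lfloor\frac T{2n+1}\Big\rfloor\ge\frac13\Big\lfloor\frac T{2n+1}\Big\rfloor.\qquad\square$$
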